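\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\UCB}{\mathrm{UCB}(\beta)}

\title{\textbf{On Stability and Minimax Optimality of UCB\\ with Oscillating Exploration Schedules}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider the bandit algorithm that pulls the arm maximizing $\widehat\mu_a+\beta_t/\sqrt{n_a}$. It is unstable in the sense of Lai and Wei when the multiplier $\beta_t$ is constant, and stable when $\beta_t$ grows fast enough. In neither case is it minimax optimal. We ask what happens when $\beta_t$ moves back and forth between small and large values, and we study all deterministic schedules that satisfy a recurrence condition.

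For $K$ tied arms we characterize stability exactly. The decreasing rearrangement of the schedule must pass an integral test of Kolmogorov--Erd\H{o}s type, and the rounds with bounded multiplier must have local density at most $1/K$. In particular, stability can depend on the number of arms. Minimax optimality is governed by two other features. The schedule must be bounded in mean square, and $\max_{t\le T}\beta_t^2$ must exceed a threshold that we locate at $\log T+O(\log\log T)$.

As an application, replacing $t$ in UCB-1 by the largest power of two dividing $t$ gives a minimax optimal algorithm. Adding an arbitrarily slowly diverging term $q_t^2$ to $\beta_t^2$ makes it stable on every instance, with regret $O(q_T\sqrt{KT})$.
\end{abstract}

\section{Introduction}

A bandit algorithm is often expected to do two jobs. It should collect reward, and it should leave behind data from which ordinary confidence intervals can be computed. For Upper Confidence Bound (UCB) algorithms, both jobs depend on one design choice, the size of the exploration bonus. This paper studies how the bonus may vary over time.

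There are $K\ge2$ arms, and the $n$-th pull of arm $a$ returns $X_{a,n}$. All rewards are independent. Those of arm $a$ are identically distributed with mean $\mu_a$ and are $1$-sub-Gaussian, that is, $\Ex e^{\lambda(X_{a,n}-\mu_a)}\le e^{\lambda^2/2}$ for all real $\lambda$. Let $n_{a,t}$ and $\widehat\mu_{a,t}$ be the pull count and the sample mean of arm $a$ after $t$ rounds. With $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$, the regret is
\[
\Reg(T)=\sum_{a=1}^K\Delta_a\,\Ex[n_{a,T}].
\]
Let $R_{K,T}$ be its supremum over $K$-armed instances with all $\Delta_a\le1$. An algorithm is \emph{minimax optimal} if $\sup_{T\ge K\ge2}R_{K,T}/\sqrt{KT}<\infty$. The standard sufficient condition for asymptotic normality of the sample means is due to \citet{lai1982}.

\begin{definition}
An algorithm is \emph{stable} on an instance if there are deterministic numbers $n^*_{a,T}\to\infty$ such that $n_{a,T}/n^*_{a,T}\to1$ in probability for every arm $a$.
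\end{definition}

\citet{praharaj2025} show that MOSS and its relatives are unstable when the arms are identical. Their explanation compares two versions of the index $\widehat\mu_a+\beta/\sqrt{n_a}$. A multiplier $\beta\gg\sqrt{\log\log T}$ gives stability. A constant multiplier does not, and late in the experiment the MOSS-type indices lie between two indices with constant multipliers.

A single run can visit both regimes. The multiplier may be bounded in most rounds and very large in a few, or the reverse. We therefore ask: \emph{which sequences of multipliers give a stable algorithm, and which give a minimax optimal one?}

\subsection{Related Work}

Stability of UCB was established by \citet{kalvit2021}, \citet{khamaru2024} and \citet{han2024}, for multipliers that increase with time or are fixed in terms of the horizon. \citet{chen2026} prove a trade-off between worst-case regret and the standard deviation of the pull counts. They deduce that stability and minimax optimality are incompatible, which answers the question left open by \citet{praharaj2025}. \citet{wang2026} sharpen this trade-off, and \citet{halder2026} obtain stability by regularization. The regret guarantees for the algorithms in these works exceed $\sqrt{KT}$ by logarithmic factors.

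The closest precedent for an oscillating multiplier is RandUCB \citep{vaswani2020}. In each round it draws one multiplier for all arms from a distribution tuned to the horizon, and its regret guarantee is $O(\sqrt{KT\log(KT)})$. OC-UCB \citep{lattimore2015} is minimax optimal with a common multiplier of order $\sqrt{\log(2T/t)}$, which requires the horizon. The guarantee for its anytime version loses a factor $\sqrt{\log\log T}$ \citep{lattimore2016}. MOSS \citep{audibert2009} and Anytime-MOSS \citep{degenne2016} use multipliers that depend on $K$ and on the arm's own count. We know of no earlier necessary and sufficient conditions for non-monotone schedules.

Several of our tools are classical. The stability test is modelled on the integral test for the law of the iterated logarithm \citep{erdos1942}. Its proof uses the mixture method of \citet{robbins1970} and the second moment inequality of \citet{chung1952}. The idea that the count of an optimistic arm must keep up with the other counts appears in \citet{lattimore2016}. Our dyadic example resembles the restart sequence of \citet{luby1993}.

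\subsection{Contributions}

Section~\ref{sec:family} introduces the class of schedules. Our first main result, Theorem~\ref{thm:stab}, gives a necessary and sufficient condition for stability with $K$ tied arms. Corollary~\ref{cor:all} extends it to all instances when the running maximum of the schedule varies slowly. Our second main result, Theorem~\ref{thm:mm}, characterizes the minimax optimal schedules, apart from a window of width $O(\log\log T)$ in $\max_{t\le T}\beta_t^2$. Corollary~\ref{cor:dyadic} gives deterministic schedules, using neither $K$ nor $T$, that are stable and whose regret exceeds the minimax rate by an arbitrarily slowly growing factor.

\section{The Family of Scheduled UCB Algorithms}\label{sec:family}

A \emph{schedule} is a deterministic sequence $\beta=(\beta_t)_{t\ge1}$ of nonnegative numbers, depending on neither $K$ nor $T$. The algorithm $\UCB$ pulls each arm once. In round $t>K$ it pulls
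\begin{equation}\label{eq:rule}
A_t\in\arg\max_a U_a(t),\qquad U_a(t)=\widehat\mu_{a,t-1}+\frac{\beta_t}{\sqrt{n_{a,t-1}}},
\end{equation}
with ties broken by the smallest label. The choice $\beta_t=\sqrt{2\log t}$ is UCB-1 \citep{auer2002}, and a round with $\beta_t=0$ is greedy. Put
\[
N_T(b)=\#\{t\le T:\beta_t\ge b\},\qquad B_T=\max_{t\le T}\beta_t,\qquad \sigma_T^2=\frac1T\sum_{t\le T}\beta_t^2,
\]
with $B_0=0$. Let $\beta^*_{1,T}\ge\dots\ge\beta^*_{T,T}$ be the decreasing rearrangement of $\beta_1,\dots,\beta_T$. Thus $\beta^*_{n,T}\ge b$ if and only if $N_T(b)\ge n$.

\paragraph{Assumption A.} There is an integer $D\ge1$ such that, for all $b\ge0$ and $L\ge1$, any $DL$ consecutive rounds include at least $N_L(b)$ rounds with $\beta_t\ge b$.

\medskip
In words, a level of exploration that has been used keeps recurring at a comparable frequency. The assumption allows arbitrarily large jumps, and it allows $\beta_t$ to return to zero infinitely often. It holds for every nondecreasing schedule, with $D=1$, and for every periodic schedule, with $D$ equal to the period.

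For further examples, let $2^{\nu(t)}$ be the largest power of two dividing $t$. Assumption A holds with $D=3$ whenever $\beta_t=F(t,\nu(t))$ and $F$ is nondecreasing in both arguments. Indeed, take $2^j\in[L,2L)$. Any $3L$ consecutive rounds contain $s+1,\dots,s+L$ for some multiple $s$ of $2^j$. For $t\le L$ we have $\nu(s+t)\ge\nu(t)$, and hence $\beta_{s+t}\ge\beta_t$.

\section{Stability of Scheduled UCB}

Let $\psi(b)=(1+b)e^{-b^2/2}$. We consider two conditions as $T\to\infty$:
\begin{align}
&I_T:=\sum_{n\le T/3}\frac{\psi(\beta^*_{n,T})}{n}\longrightarrow0,\tag{S1}\label{S1}\\
&\max_{0\le s\le T}\Big(\#\{t\in(s,T]:\beta_t\le b\}-\frac{T-s}{K}\Big)=o(T)\quad\text{for every fixed }b.\tag{S2}\label{S2}
\end{align}

\begin{tcolorbox}
\begin{theorem}\label{thm:stab}
Fix $K\ge2$ and suppose that Assumption A holds. The following are equivalent.
\begin{enumerate}
\item[(i)] $\UCB$ is stable on every $K$-armed instance with equal means.
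\item[(ii)] $\UCB$ is stable when all $K$ arms are $N(0,1)$.
\item[(iii)] Conditions \eqref{S1} and \eqref{S2} hold.
\end{enumerate}
In that case one can take $n^*_{a,T}=T/K$. The implication from (ii) to (iii) holds without Assumption A.
\end{theorem}
\end{tcolorbox}

The proof is in Section~\ref{sec:stabproof}. The two conditions exclude different failures.

Condition \eqref{S1} prevents an arm from being starved. Informally, an arm that looks bad after $n$ pulls needs of order $n$ rounds with a large multiplier to recover. It is therefore protected by the $n$-th largest multiplier. The sum $I_T$ measures the chance that its standardized sample mean ever falls below $-\beta^*_{n,T}$.

Condition \eqref{S2} prevents an arm from taking too much. A lucky arm can win every round with a bounded multiplier, so these rounds must not exceed the share of one arm.

For a nondecreasing schedule the two conditions collapse to $\psi(\beta_T)\log T\to0$, the condition suggested by the theorem of \citet{darling1956}. Neither the rearrangement nor the dependence on $K$ is visible in that case.

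Suboptimal arms cause no further instability if $B_T$ varies slowly.

\begin{corollary}\label{cor:all}
Suppose that Assumption A, \eqref{S1} and \eqref{S2} hold, and that $B_{\lfloor T/B_T^3\rfloor}/B_T\to1$. Then $\UCB$ is stable on every $K$-armed instance. If there are $K_0$ optimal arms, one can take $n^*_{a,T}=T/K_0$ for these and $n^*_{a,T}=B_T^2/\Delta_a^2$ for the others.
\end{corollary}

\section{Minimax Optimality of Scheduled UCB}

\begin{tcolorbox}
\begin{theorem}\label{thm:mm}
Suppose that Assumption A holds.
\begin{enumerate}
\item[(a)] If $\UCB$ is minimax optimal, then
\[
\sup_T\sigma_T<\infty\qquad\text{and}\qquad B_T^2\ge\log T-2\log\log T-O(1).
\]
\item[(b)] If $B_T^2\ge\log T+7\log\log T$ for all $T\ge T_0$, then on every instance and for all $T\ge K$,
\[
\Reg(T)\le(5\sigma_T+C)\sqrt{KT}+\sum_a\Delta_a,
\]
where $C$ depends only on $D$ and $T_0$.
\end{enumerate}
Under the hypothesis of (b), $\UCB$ is therefore minimax optimal if and only if $\sup_T\sigma_T<\infty$.
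\end{theorem}
\end{tcolorbox}

The proof is in Section~\ref{sec:mmproof}. No monotone schedule has both a bounded mean square and an unbounded maximum. Within this family, minimax optimality thus requires oscillation.

Condition \eqref{S2} forces $\sigma_T\to\infty$, in agreement with the impossibility theorem of \citet{chen2026}. The divergence, however, can be as slow as we like.

\begin{corollary}\label{cor:dyadic}
Let $q_t\ge0$ be nondecreasing with $q_t^2=o(\log t)$, and let $\beta_t^2=q_t^2+2\log 2^{\nu(t)}$. Then $R_{K,T}\le(5q_T+C)\sqrt{KT}$ for all $T\ge K\ge2$, with an absolute constant $C$. If $q_t\equiv0$, then $\UCB$ is minimax optimal. If $q_t\to\infty$, then it is stable on every instance, for every $K$.
\end{corollary}

For $q_t\equiv0$, the rearranged schedule is
\begin{equation}\label{eq:rearr}
(\beta^*_{n,T})^2=2\log2\cdot\lfloor\log_2(T/n)\rfloor=2\log(T/n)+O(1).
\end{equation}
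This one sequence is thus a reordering of a schedule of OC-UCB type for all horizons at once. Both corollaries are proved in Appendix~\ref{app:aux}.

\subsection{Illustrative schedules}

Table~\ref{tab:ex} collects some consequences. The third row shows that the threshold $1/K$ is attained. For example, alternating between UCB-1 and the greedy rule is stable with two tied arms and unstable with three.

\begin{table}[h]
\centering
\caption{Examples. Stability refers to $K$ standard Gaussian arms. In the third row $d\ge2$. In the last row $q_t\uparrow\infty$ is as in Corollary~\ref{cor:dyadic}.}\label{tab:ex}
\begin{tabular}{lll}
\toprule
$\beta_t^2$ & Stable & Minimax optimal\\
\midrule
constant & for no $K$ & no\\
$2\log t$ & for all $K$ & no\\
$0$ if $d$ divides $t$, and $2\log t$ otherwise & if and only if $K\le d$ & no\\
$2\log2^{\nu(t)}$ & for no $K$ & yes\\
$q_t^2+2\log2^{\nu(t)}$ & for all $K$ & within a factor $O(q_T)$\\
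\bottomrule
\end{tabular}
\end{table}

To check the third row, note that any $2L$ consecutive rounds contain $L$ non-multiples of $d$, the $j$-th of which is at least $j$. Hence Assumption A holds with $D=2$. For large $T$ and $n\le T/3$ we have $(\beta^*_{n,T})^2\ge2\log(T/4)$, which gives \eqref{S1}. Finally, \eqref{S2} reads $1/d\le1/K$.

\section{Proof of Theorem~\ref{thm:stab}}\label{sec:stabproof}

Clearly (i) implies (ii). We prove the other implications in three steps.
\begin{enumerate}
\item[(a)] Under \eqref{S1}, every optimal arm receives a positive fraction of the pulls.
\item[(b)] Under \eqref{S2} as well, these fractions are equal.
\item[(c)] With Gaussian arms, stability forces both conditions.
\end{enumerate}
Write $S_a(n)=\sum_{j\le n}(X_{a,j}-\mu_a)$ and $Z_a(n)=S_a(n)/\sqrt n$. We use the following standard bounds, proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:max}
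Let $S$ be $S_a$ or $-S_a$. For all $m,y>0$ and $z\ge0$,
\begin{gather}
\Ex\,\#\{n\ge1:S(n)\ge ny\}\le2/y^2,\label{eq:count}\\
\Prb(\exists n\ge m:S(n)\ge ny)\le e^{-my^2/2},\qquad \Prb(\exists n\le m:S(n)\ge z\sqrt m)\le e^{-z^2/2},\label{eq:line}\\
\Prb\big(\exists n\in[m,2m):S(n)\ge z\sqrt n\big)\le2\psi(z).\label{eq:block}
\end{gather}
\end{lemma}

Consider any instance in which arm $1$ is optimal. For $i\ge0$, \emph{stage} $i$ consists of the rounds $t>K$ with $n_{1,t-1}\in[2^i,2^{i+1})$. These rounds are consecutive, and we denote their number by $\tau_i\le\infty$. Let $H$ be a random variable with
\[
\Prb(H>z)=\min\{1,e^8\psi(z)\},\qquad z\ge0.
\]
Then $H\ge4$, and its density is $O(z^2e^{-z^2/2})$. The next lemma is the main tool for both theorems. It holds for every schedule and is proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:stage}
For each $i\ge0$ there are positive random variables $H_i$ and $W_i$ such that:
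\begin{enumerate}
\item[(a)] $Z_1(n)\ge-H_i$ for $2^i\le n<2^{i+1}$, and $H_i$ is stochastically smaller than $H$;
\item[(b)] at most $W_i-1$ rounds of stage $i$ have $\beta_t\ge H_i$;
\item[(c)] $\Ex[W_i\mid H_i]\le11K2^iH_i^4$.
\end{enumerate}
\end{lemma}

\subsection*{Step (a): no optimal arm is starved}

Under Assumption A and \eqref{S1}, we show that
\begin{equation}\label{eq:tight}
\lim_{c\downarrow0}\limsup_{T\to\infty}\Prb(n_{1,T}<cT)=0.
\end{equation}
In this step $C$ denotes absolute constants. If $\tau_i\ge DL$, then Assumption A and Lemma~\ref{lem:stage}(b) give $W_i\ge N_L(H_i)+1$. Apply Markov's inequality given $H_i$. The resulting bound is nondecreasing in $H_i$, so
\[
\Prb(\tau_i\ge DL)\le\Ex\min\Big\{1,\frac{11K2^iH^4}{N_L(H)\vee1}\Big\}.
\]
We have $\min\{1,w\}\le3\log\frac{1+2w}{1+w}$, and this bound telescopes when summed over $i$. Using also $\log(1+vw)\le\sqrt v+\log^+w$, we obtain
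\begin{align*}
\sum_{i:\,2^i\le cT}\Prb(\tau_i\ge DL)
&\le3\,\Ex\log\Big(1+\frac{22KcTH^4}{N_L(H)\vee1}\Big)\\
&\le C\sqrt{\frac{KcT}{L}}+3\,\Ex\log^+\frac{L/4}{N_L(H)\vee1}.
\end{align*}
For $L<12$ the last expectation is at most $\log3$. For $L\ge12$ it equals
\[
\int_1^{L/4}\Prb(N_L(H)<x)\frac{dx}{x}=\int_1^{L/4}\Prb\big(H>\beta^*_{\lceil x\rceil,L}\big)\frac{dx}{x}\le2e^8I_L.
\]
If $n_{1,T}<cT$, then all rounds in $(K,T]$ belong to stages with $2^i\le cT$. Moreover, $\Ex[\tau_i\wedge T]\le D+D\sum_{L\le T}\Prb(\tau_i\ge DL)$. Hence, for $c\le1$,
\[
(T-K)\,\Prb(n_{1,T}<cT)\le\sum_{i:\,2^i\le cT}\Ex[\tau_i\wedge T]\le CD\Big(\log T+T\sqrt{Kc}+\sum_{L\le T}I_L\Big).
\]
The last sum is $o(T)$ by \eqref{S1}, which proves \eqref{eq:tight}.

\subsection*{Step (b): the optimal arms are balanced}

Suppose that there are $K_0$ optimal arms, and normalize $\mu^\star=0$. Fix $\eta\in(0,1)$. By \eqref{eq:tight} and \eqref{eq:block}, there are $c>0$ and $R<\infty$ such that, for large $T$, the following holds with probability at least $1-\eta$. Every optimal arm $a$ satisfies
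\[
n_{a,\lfloor\eta T\rfloor}\ge cT\qquad\text{and}\qquad |Z_a(n)|\le R\ \text{ for }cT\le n\le T.
\]
We work on this event. Choose $b>R$ with $(b+R)^2\le(1+\eta)(b-R)^2$. Suppose that an optimal arm $a$ is pulled in a round $t\in(\eta T,T]$ with $\beta_t>b$. For every optimal arm $a'$,
\[
\frac{\beta_t+R}{\sqrt{n_{a,t-1}}}\ge U_a(t)\ge U_{a'}(t)\ge\frac{\beta_t-R}{\sqrt{n_{a',t-1}}}.
\]
Taking for $a'$ the least pulled optimal arm gives $n_{a,t-1}\le(1+\eta)t/K_0$.

Let $s$ be the last such round for arm $a$, or $s=\lfloor\eta T\rfloor$ if there is none. In both cases $n_{a,s}\le s/K_0+\eta T+1$. During $(s,T]$, arm $a$ is pulled only when $\beta_t\le b$. So \eqref{S2} gives, for large $T$,
\[
n_{a,T}\le\frac{s}{K_0}+\eta T+1+\frac{T-s}{K}+o(T)\le\frac{T}{K_0}+2\eta T.
\]
Since $\eta$ is arbitrary,
\begin{equation}\label{eq:bal}
n_{a,T}\le T/K_0+o_{\Prb}(T)\qquad\text{for every optimal arm }a.
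\end{equation}
When the means are equal, $K_0=K$ and the counts sum to $T$. Hence $n_{a,T}/T\to1/K$ in probability, and (iii) implies (i).

\subsection*{Step (c): both conditions are necessary}

Suppose that all arms are $N(0,1)$ and that $\UCB$ is stable. Ties in \eqref{eq:rule} have probability zero, so the counts are exchangeable. As in \citet{praharaj2025}, it follows that $n_{a,T}/n^*_{1,T}\to1$ in probability for all $a$, and summing over $a$ gives $n^*_{1,T}\sim T/K$. Since the counts are monotone in time,
\begin{equation}\label{eq:unif}
\max_{a}\max_{t\le T}|n_{a,t}-t/K|=o_{\Prb}(T).
\end{equation}

To prove \eqref{S2}, we adapt their event on which a single arm wins every remaining round. If \eqref{S2} fails, there are $b$, $\eta>0$ and infinitely many $T$ for which some $s$ makes the bracket in \eqref{S2} at least $2\eta T$. After replacing $s$ by $s\vee\lfloor\eta T\rfloor$, the bracket is still at least $\eta T$. Put $v=\eta/(2K)$ and consider the event
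\[
S_1(n)/n>b/\sqrt{vT}\quad\text{and}\quad S_a(n)\le0\ \ (a\ge2),\qquad\text{for all }n\in[vT,T].
\]
Embedding the walks in Brownian motions and rescaling shows that its probability is bounded away from zero. By \eqref{eq:unif}, all counts at time $s$ are at least $vT$ with probability tending to one. When both events occur, arm $1$ is pulled in every round of $(s,T]$ with $\beta_t\le b$. Then $n_{1,T}-n_{1,s}\ge(T-s)/K+\eta T$, contradicting \eqref{eq:unif}. Thus \eqref{S2} holds.

Taking $s=0$ in \eqref{S2} shows that $\beta^*_{\lfloor T/3\rfloor,T}\to\infty$. The following lemma, proved in Appendix~\ref{app:main}, completes the proof.

\begin{lemma}\label{lem:starve}
If all arms are $N(0,1)$, \eqref{eq:unif} holds and $\beta^*_{\lfloor T/3\rfloor,T}\to\infty$, then $I_T\to0$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:mm}}\label{sec:mmproof}

\subsection*{The upper bound}

Let arm $1$ be optimal and put $d_t=(\mu_1-\widehat\mu_{1,t-1})^+$. Suppose that arm $a$ is pulled in round $t>K$, and let $n=n_{a,t-1}$. Since $U_a(t)\ge\widehat\mu_{1,t-1}$,
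\[
\Delta_a\le\frac{S_a(n)}{n}+\frac{\beta_t}{\sqrt n}+d_t.
\]
One of the three terms is at least $\Delta_a/3$. We bound the regret of each type of pull.

By \eqref{eq:count}, a suboptimal arm $a$ has at most $18/\Delta_a^2$ pulls of the first type in expectation. These pulls cost at most
\[
\sum_{a:\Delta_a>0}\min\{18/\Delta_a,\ \Delta_a\Ex n_{a,T}\}\le\sum_a\sqrt{18\,\Ex n_{a,T}}\le\sqrt{18KT}.
\]

Suppose that arm $a$ has $r_a$ pulls of the second type. They occur at distinct counts $n\ge1$ and satisfy $\beta_t^2\ge n\Delta_a^2/9$. Their values of $\beta_t^2$ therefore sum to at least $r_a^2\Delta_a^2/18$. By the Cauchy--Schwarz inequality, $\sum_ar_a\Delta_a\le\sigma_T\sqrt{18KT}$.

Pulls of the third type cost at most $3\sum_{K<t\le T}d_t\le3\sum_i2^{-i/2}H_i(\tau_i\wedge T)$. Let $f(b)=\min\{t:\beta_t\ge b\}$. For large $b$, the hypothesis at $T=\lceil e^7e^{b^2}b^{-14}\rceil$ gives $B_T\ge b$. Hence
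\[
f(b)\le C_0e^{b^2}b^{-14}\qquad(b\ge4),
\]
where $C_0$ depends only on $T_0$. By Assumption A, any $Df(b)$ consecutive rounds include one with $\beta_t\ge b$. Lemma~\ref{lem:stage}(b) then gives $\tau_i\le Df(H_i)W_i$. Since $f$ is nondecreasing, parts (a) and (c) of that lemma yield
\[
\Ex[H_i(\tau_i\wedge T)]\le\Ex\big[H\min\{T,\ 11DK2^iH^4f(H)\}\big].
\]
For every $w>0$, summing two geometric series gives $\sum_i2^{-i/2}\min\{T,w2^i\}\le7\sqrt{wT}$. The expected cost of the third type is thus at most
\[
21\sqrt{11DKT}\ \Ex\big[H^3\sqrt{f(H)}\big].
\]
The expectation is at most a constant multiple of $\sqrt{C_0}\int_4^\infty z^3z^{-7}z^2\,dz<\infty$. Adding the cost of the first $K$ rounds proves part (b).

\subsection*{The lower bounds}

Let $b=B_T\vee1$ and $K=2$. Let arm $1$ be $N(0,1)$, and let arm $2$ always return $-1/b$. If $X_{1,1}<-b-1/b$, then arm $1$ is not pulled again by time $T$. Writing $\overline\Phi$ for the standard normal tail, we get
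\[
R_{2,T}\ge(T-1)\,b^{-1}\,\overline\Phi(b+1/b)\ge cTb^{-2}e^{-b^2/2}
\]
with an absolute constant $c>0$. Minimax optimality therefore forces $b^2+4\log b\ge\log T-O(1)$, which gives the stated bound on $B_T$. The remaining claim of part (a) is the next lemma.

\begin{lemma}\label{lem:L2}
Under Assumption A, if $\sup_T\sigma_T=\infty$, then $\sup_{T\ge K\ge2}R_{K,T}/\sqrt{KT}=\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:main}. It assigns a separate group of suboptimal arms to each scale of the multiplier, so that the costs of the different scales add up.

\section{Discussion}

Once the multiplier may oscillate, its roles separate. Rare large values rescue unlucky arms, and typical values balance tied arms. The mean square decides whether exploration is affordable. A monotone schedule has to use one value for all three purposes.

Some cases remain open. Theorem~\ref{thm:mm} does not decide schedules that satisfy both conclusions of part (a) but not the hypothesis of part (b). Its lower bounds use arms with deterministic rewards. These belong to the sub-Gaussian class, but we have not proved the same bounds for unit-variance Gaussian arms alone. It would also be useful to have an analogue of Theorem~\ref{thm:stab} for horizon-dependent schedules and for indices based on the Kullback--Leibler divergence.

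\appendix

\section{Proofs of the Main Lemmas}\label{app:main}

\subsection*{Proof of Lemma~\ref{lem:stage}}

Define
\[
M=3\vee\max_{2^i\le n<2^{i+1}}(-Z_1(n)),\qquad H_i=M+\frac1M,\qquad y=\frac{1}{2M\sqrt{2^{i+1}}}.
\]
If $H_i>z\ge4$, then $M>3$ and $M>z-2/z$. By \eqref{eq:block}, this has probability at most $2\psi(z-2/z)\le2e^2\psi(z)$. For $z<4$ we have $\Prb(H>z)=1$. This proves (a).

Consider a round $t$ of stage $i$ with $\beta_t\ge H_i$. Let $a=A_t$ and $n=n_{a,t-1}$, and suppose that $n>8\cdot2^iH_i^4$. Then $n>n_{1,t-1}$, so $a\ne1$ and $U_a(t)-U_1(t)$ is a decreasing function of the multiplier. The inequality $U_a(t)\ge U_1(t)$ therefore remains true with $H_i$ in place of $\beta_t$:
\[
\mu_a+\frac{S_a(n)}{n}+\frac{H_i}{\sqrt n}\ge\mu_1+\frac{H_i-M}{\sqrt{n_{1,t-1}}}\ge\mu_1+2y.
\]
Since $n>8\cdot2^iM^2H_i^2=H_i^2/y^2$, it follows that $S_a(n)\ge ny$.

Different rounds give different pairs $(a,n)$. Hence (b) holds with
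\[
W_i=1+8K2^iH_i^4+\sum_{a\ne1}\#\{n:S_a(n)\ge ny\}.
\]
The number $y$ is a function of $H_i$, which is independent of the rewards of the other arms. By \eqref{eq:count}, each term of the sum has conditional mean at most $2/y^2=16\cdot2^iM^2\le2\cdot2^iH_i^4$. This proves (c). \qed

\subsection*{Proof of Lemma~\ref{lem:starve}}

Suppose that $I_T$ is bounded away from zero along a subsequence. Throughout, $T$ is large and belongs to this subsequence. We show that $\Prb(n_{1,T}\le T/(2K))$ is bounded away from zero, which contradicts \eqref{eq:unif}.

\paragraph{Choice of counts.} For an integer $k\ge1$, the set $\{n\le T/3:k-1\le(\beta^*_{n,T})^2<k\}$ is either empty or an interval of integers $[p_k,r_k]$. It is empty for $k<k_T$, where $k_T\to\infty$. So all values of $k$ below are large. By definition,
\begin{equation}\label{eq:few}
N_T(\sqrt k)<p_k.
\end{equation}
Put $\ell_k=\log(r_k/p_k)$. The interval contributes at most $4(1+\ell_k)\sqrt k\,e^{-k/2}$ to $I_T$. Call $k$ \emph{long} if $\ell_k\ge k$. The other values of $k\ge k_T$ contribute $o(1)$ in total, so there is a constant $c_1>0$ with
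\begin{equation}\label{eq:long}
\sum_{k\text{ long}}\ell_k\sqrt k\,e^{-k/2}\ge c_1.
\end{equation}
For each long $k$, start from $m=\lceil p_ke^{\ell_k/3}\rceil$ and iterate $m\mapsto\lceil(1+1/k)m\rceil$. Keep the points that are at most $p_ke^{2\ell_k/3}$. Consecutive ratios are at most $1+2/k$, so at least $k\ell_k/7$ points are kept.

\paragraph{An event that starves arm 1.} Fix such a point $m$ and its $k$. Put
\[
z=\sqrt k,\qquad p=p_k,\qquad\theta=108K,\qquad h=\lceil\theta m/k\rceil,\qquad x=z+12\theta/z.
\]
For large $k$ we have $p\le m/k\le h\le2\theta m/k<m$. Define
\[
E_m=\big\{S_1(m)-S_1(h)\le-x\sqrt{m-h}\big\}.
\]
Let $G_m$ be the event that all of the following hold:
\begin{enumerate}
\item[(1)] $n_{2,h}\ge h/(2K)$;
\item[(2)] $S_1(h)\le3\sqrt h$, and $S_1(n)-S_1(m)\le3\sqrt p$ for $m\le n\le m+p$;
\item[(3)] $S_2(n)/n>-z/(3\sqrt m)$ for all $n\ge h/(2K)$;
\item[(4)] $Z_2(n)>-z/2$ for $h/(2K)\le n\le mk^2$, and $S_2(n)/n>-1/(2z\sqrt m)$ for $n>mk^2$.
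\end{enumerate}
None of these involves the rewards $X_{1,n}$ with $h<n\le m$, so $G_m$ is independent of $E_m$.

Since $h\ge e^{k/3}/k$, condition (1) fails with probability $o(1)$ by \eqref{eq:unif}, uniformly in $m$. By \eqref{eq:line}, conditions (2) and (3) fail with probabilities at most $2e^{-9/2}$ and $e^{-\theta/(36K)}=e^{-3}$. By \eqref{eq:block} and \eqref{eq:line}, condition (4) fails with probability $O(\psi(z/2)\log k)+e^{-k/8}=o(1)$. Hence $\Prb(G_m)\ge1/2$.

Let $F_m=E_m\cap G_m$. On $F_m$, for $m\le n\le m+p$ and large $k$,
\[
\frac{S_1(n)}{\sqrt m}\le-x\Big(1-\frac{2\theta}{k}\Big)+\frac{3\sqrt{2\theta}+3}{z}\le-\Big(z+\frac1z\Big)\Big(1+\frac1{2k}\Big),
\]
and therefore $Z_1(n)\le-z-1/z$. Consider a round $t$ with $n_{1,t-1}\in[m,m+p]$ and $\beta_t<z$. In this round
\[
U_1(t)\le-\frac{z+1/z-\beta_t}{\sqrt{2m}}.
\]
Also $t>h$, so $n_{2,t-1}\ge h/(2K)$ by (1). If $\beta_t\le z/2$, then (3) gives $U_2(t)>-z/(3\sqrt m)>U_1(t)$. If $\beta_t>z/2$, then (4) gives $U_2(t)>-1/(2z\sqrt m)>U_1(t)$. In both cases arm $1$ is not pulled.

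To pass from count $m$ to count $m+p$, arm $1$ thus needs $p$ rounds with $\beta_t\ge z$. By \eqref{eq:few}, fewer than $p$ such rounds occur by time $T$. Hence, on $F_m$,
\begin{equation}\label{eq:starved}
n_{1,T}<m+p\le2r_ke^{-\ell_k/3}\le Te^{-k/3}\le T/(2K).
\end{equation}

\paragraph{The second moment bound.} Let $\Lambda=\sum_m\Prb(E_m)$, summed over the chosen points of all long $k$. We have $\Prb(E_m)=\overline\Phi(x)\ge c_Ke^{-k/2}/\sqrt k$ for a constant $c_K>0$. By \eqref{eq:long}, $\Lambda\ge c_Kc_1/7$.

Take two points $m<m'$, with associated values $h$ and $h'$. The events $E_m$ and $E_{m'}$ are independent unless the intervals $(h,m]$ and $(h',m']$ overlap. Since $(h,m]\subset[p_k,r_k]$, an overlap requires that both points belong to the same $k$ and that $m'<km$. They are then $j\le2k\log k$ steps apart. The correlation $\rho$ of the two Gaussian increments satisfies
\[
\rho=\frac{m-h'}{\sqrt{(m-h)(m'-h')}}\le\sqrt{\frac{m-h'}{m'-h'}}\le\sqrt{\frac m{m'}}\le e^{-j/(4k)}\le1-\frac{j\wedge k}{8k}.
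\]
Consider the sum of the two standardized increments. Since $e^{u^2/2}\overline\Phi(u)$ is decreasing,
\[
\Prb(E_m\cap E_{m'})\le\overline\Phi\Big(x\sqrt{\tfrac2{1+\rho}}\Big)\le\overline\Phi(x)\,e^{-k(1-\rho)/4}\le\Prb(E_m)\,e^{-(j\wedge k)/32}.
\]
The sum of the last factor over $j\le2k\log k$ is bounded uniformly in $k$. So $\sum_{m,m'}\Prb(F_m\cap F_{m'})\le\Lambda^2+C\Lambda$ with an absolute constant $C$. The Chung--Erd\H{o}s inequality, which is Cauchy--Schwarz applied to $\sum_m\mathbf 1_{F_m}$, gives
\[
\Prb\Big(\bigcup_mF_m\Big)\ge\frac{\big(\sum_m\Prb(F_m)\big)^2}{\sum_{m,m'}\Prb(F_m\cap F_{m'})}\ge\frac{\Lambda}{4(\Lambda+C)}.
\]
This is bounded away from zero, and \eqref{eq:starved} yields the contradiction. \qed

\subsection*{Proof of Lemma~\ref{lem:L2}}

\paragraph{Choice of scales.} Let $g(b)=\sup_LN_L(b)/L$, and let $u_r=4^rg(2^r)$ for $r\ge0$. Since $\sigma_T^2\le1+4\sum_ru_r$, the series $\sum_ru_r$ diverges. Fix a power of two $Q\ge64D$, and put $\varepsilon=1/(256D)$. We claim that there are levels $0<b_1<\dots<b_J$, with $g_j=g(b_j)>0$, such that
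\begin{equation}\label{eq:sep}
b_{j+1}\ge Qb_j,\qquad g_{j+1}\le g_j/Q,\qquad\text{and}\qquad V:=\sum_{j\le J}b_j^2g_j\ \text{ is as large as we please.}
\end{equation}
If $(u_r)$ is unbounded, a single level suffices. Otherwise, call $r$ \emph{good} if $2^{-r'}u_{r'}\le2^{-r}u_r$ for all $r'>r$. For each $r$, a maximizer $r^*$ of $2^{-r'}u_{r'}$ over $r'\ge r$ exists. It is good and satisfies $u_r\le2^{r-r^*}u_{r^*}$. Hence $\sum_{r\text{ good}}u_r=\infty$, and the same is true within some residue class modulo $\log_2Q$. For good $r$ and $r'>r$ we have $g(2^{r'})\le2^{r-r'}g(2^r)$. So finitely many levels $2^r$, with $r$ good and in that class, satisfy \eqref{eq:sep}.

Call a round a \emph{$j$-round} if $\beta_t\ge b_j$. At most $Tg_j$ of the first $T$ rounds are $j$-rounds. Choose $L_j$ with $N_{L_j}(b_j)\ge L_jg_j/2$. By Assumption A,
\begin{equation}\label{eq:window}
\text{any $w$ consecutive rounds include at least }\ \frac{wg_j}{2D}-L_j\ \text{ $j$-rounds.}
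\end{equation}

\paragraph{The instance.} Fix $\Gamma$ with $\Gamma b_j^2g_j\ge1$ for all $j$, and put
\[
K_j=\lceil\Gamma b_j^2g_j\rceil,\qquad m_j=\frac{\varepsilon Tg_j}{K_j},\qquad \delta_j=\frac{b_j}{2\sqrt{m_j}}.
\]
All rewards are deterministic. One arm returns $0$, and group $j$ consists of $K_j$ arms that return $-\delta_j$. Then $K\le3\Gamma V$, and $m_{j+1}\le2m_j/Q^2\le m_j/Q$. We let $T\to\infty$ with the levels and $\Gamma$ fixed, so all gaps are eventually at most $1$.

The largest index is always nonnegative. So an arm of group $k$ can be pulled in a round with $\beta_t<b_k$ only if its count is at most $4m_k$. The number of pulls of group $k$ in $(K,T]$ is therefore at most
\begin{equation}\label{eq:cap}
Tg_k+4K_km_k\le2Tg_k.
\end{equation}

\paragraph{Every arm of group $j$ is pulled more than $m_j$ times.} Fix $j$. For $1\le i\le j$, put $x_i=4^{j-i}m_j$, and note that $x_i\le m_i$. Let $t_0=K$. Let $t_i$ be the first time in $[t_{i-1},T]$ at which every arm of group $i$ has count greater than $x_i$, or $t_i=T$ if there is no such time.

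Consider an $i$-round $t\in(t_{i-1},t_i]$. Some arm of group $i$ has count at most $x_i$, and its index is at least
\[
\frac{\beta_t}{\sqrt{x_i}}-\frac{b_i}{2\sqrt{m_i}}\ge\frac{\beta_t}{2\sqrt{x_i}}.
\]
The pulled arm therefore has count at most $4x_i$. This excludes the groups $1,\dots,i-1$, whose counts already exceed $4x_i$. The optimal arm and the arms of groups $i,\dots,j$ can each receive at most $4x_i$ such pulls. For the groups beyond $j$ we use \eqref{eq:cap}.

For $i\le k\le j$ we have $K_kx_i=\varepsilon Tg_k4^{j-i}m_j/m_k\le\varepsilon Tg_i(4/Q)^{j-i}$. Hence the number of $i$-rounds in $(t_{i-1},t_i]$ is at most
\[
8\sum_{k=i}^jK_kx_i+\sum_{k>j}2Tg_k\le Tg_i\Big(8\varepsilon(j-i+1)2^{-(j-i)}+4Q^{-(j-i+1)}\Big).
\]
By \eqref{eq:window}, $t_i-t_{i-1}$ is at most $2D/g_i$ times this number, plus $O(1)$. Summing over $i$ gives
\[
t_j\le2DT\Big(32\varepsilon+\frac8Q\Big)+O(1)\le\frac T2+O(1).
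\]
Thus $t_j<T$ for large $T$, and every arm of group $j$ has count greater than $x_j=m_j$.

\paragraph{Conclusion.} For large $T$,
\[
\Reg(T)\ge\sum_jK_jm_j\delta_j=\frac12\sum_jb_j\sqrt{\varepsilon Tg_jK_j}\ge\frac V2\sqrt{\varepsilon T\Gamma}\ge\sqrt{\frac{\varepsilon V}{12}}\,\sqrt{KT}.
\]
Since $V$ is arbitrarily large, the lemma follows. \qed

\section{Proofs of the Remaining Results}\label{app:aux}

\subsection*{Proof of Lemma~\ref{lem:max}}

For each $\lambda$, the process $Y_n(\lambda)=\exp(\lambda S(n)-\lambda^2n/2)$ is a nonnegative supermartingale starting from $1$. By Ville's inequality, such a process ever reaches a level $w$ with probability at most $1/w$. The choices $\lambda=y$ and $\lambda=z/\sqrt m$ give \eqref{eq:line}. Summing $e^{-ny^2/2}$ over $n\ge1$ gives \eqref{eq:count}.

For \eqref{eq:block}, average $Y_n(\lambda)$ over $\lambda$ uniform on $[0,(z+1)/\sqrt m]$. Suppose that $S(n)\ge z\sqrt n$ for some $n\in[m,2m)$. Keeping only $\lambda\in[z/\sqrt n,(z+1)/\sqrt n]$, the average at time $n$ is at least
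\[
\frac{\sqrt m}{(z+1)\sqrt n}\,e^{z^2/2}\int_0^1e^{-u^2/2}\,du\ge\frac1{2\psi(z)}.
\]
Ville's inequality applied to the average completes the proof. \qed

\subsection*{Proof of Corollary~\ref{cor:all}}

Work on the almost sure event that $S_a(n)/n\to0$ for all $a$. Put $L=\lfloor T/B_T^3\rfloor$. By \eqref{S2}, $B_T\to\infty$, and so $B_L\to\infty$. In particular $B_T^2=o(T)$. Fix $\eta>0$.

By Assumption A, at least $B_T^3/D-1$ rounds $t\le T$ have $\beta_t\ge B_L$. At most $K+KB_T^2/\eta^2$ rounds pull an arm whose count is at most $B_T^2/\eta^2$. So for large $T$, some round $t\le T$ with $\beta_t\ge B_L$ pulls an arm with a larger count. That arm has index at most $\mu^\star+2\eta$. Hence, for every $a$,
\[
\widehat\mu_{a,t-1}+B_L/\sqrt{n_{a,t-1}}\le\mu^\star+2\eta.
\]
The sample means are bounded along the path, so $n_{a,t-1}\to\infty$ as $T\to\infty$. It follows that $n_{a,T}\ge B_L^2/(\Delta_a+3\eta)^2$ for large $T$.

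Since all counts diverge, all sample means converge. For $2\eta<\Delta_a$ and large $t$, a suboptimal arm $a$ is thus pulled only if $\beta_t/\sqrt{n_{a,t-1}}\ge\Delta_a-2\eta$. This gives $n_{a,T}\le B_T^2/(\Delta_a-2\eta)^2+O(1)$. Letting $\eta\downarrow0$, we obtain $n_{a,T}\sim B_T^2/\Delta_a^2$ almost surely.

The optimal arms therefore share $T-o(T)$ pulls. By \eqref{eq:bal}, each of them receives $T/K_0+o_{\Prb}(T)$. \qed

\subsection*{Proof of Corollary~\ref{cor:dyadic}}

Assumption A holds with $D=3$, and $B_T^2\ge2\log(T/2)$. Since $\sum_{t\le T}\nu(t)\le T$, we have $\sigma_T^2\le q_T^2+2\log2$. The regret bound follows from Theorem~\ref{thm:mm}(b) and $\sum_a\Delta_a\le K\le\sqrt{KT}$.

Now let $q_t\to\infty$. Then \eqref{S2} holds for every $K$. For $n\le T/3$ we have $\beta^*_{n,T}\ge q_{\lceil T/2\rceil}$, and \eqref{eq:rearr} gives $(\beta^*_{n,T})^2\ge2\log(T/(2n))$. Since $\psi(b)\le Ce^{-b^2/8}e^{-b^2/4}$ for an absolute constant $C$,
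\[
I_T\le C\exp\big(-q_{\lceil T/2\rceil}^2/8\big)\sum_{n\le T}\frac1n\sqrt{\frac{2n}{T}}\longrightarrow0.
\]
Finally, $B_T^2\sim2\log T$, so Corollary~\ref{cor:all} applies. \qed

\end{document}
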